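\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\val}{val}

\title[Polynomial MPECs and exact second-order cone programs]{Polynomial mathematical programs with equilibrium constraints and exact second-order cone programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jiao, Lee and Ph\d{a}m approximate a polynomial mathematical program with equilibrium constraints by an infinite family of semidefinite programs, under compactness and continuity assumptions. We prove that one semidefinite program with blocks of order two, that is, one second-order cone program, gives the exact optimal value without any assumption. It also gives a global minimizer whenever one exists. Its data are affine in the coefficients of the problem, and its size is polynomial in the degree and the number of constraints when the dimensions are fixed. The order two cannot be lowered.
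\end{abstract}

\maketitle

\section{Introduction}

In a mathematical program with equilibrium constraints (MPEC), some of the variables must solve a variational inequality, or a similar problem, parametrized by the others. The model contains bilevel, semi-infinite and minimax optimization; see \cite{LPR,OKZ} for its theory and for local methods. Global solution is difficult. The feasible set is usually nonconvex, and it need not even be closed.

We consider the problem
\begin{equation}\tag{MPEC}
\begin{aligned}
f_*:=\inf_{(x,y)\in\R^n\times\R^m}\quad & f(x,y)\\
\text{s.t.}\quad & (x,y)\in A\cap B,\\
& \varphi(x,y,v)\ge0\quad \forall v\in B(x),
\end{aligned}
\end{equation}
where $A=\{g_1\ge0,\dots,g_r\ge0\}$, $B=\{h_1\ge0,\dots,h_s\ge0\}$, $B(x)=\{v:(x,v)\in B\}$, and $f,g_i,h_j,\varphi$ are real polynomials of degree at most $d$, with $d\ge2$.

Jiao, Lee and Ph\d{a}m \cite{JLP}, building on \cite{JLLP,Las01,Las10,Las12}, relax the constraints by $\epsilon>0$ to get a problem $(\mathrm P_\epsilon)$. They replace the function $J(x,y)=\min_{v\in B(x)}\varphi(x,y,v)$ by polynomial minorants $J_k$, found by semidefinite programming (SDP), and treat each resulting polynomial problem by a further SDP hierarchy. Let $v_\epsilon^k$ be the best value found in the first $k$ rounds. Their main result \cite[Theorem~3.1]{JLP} assumes that (MPEC) is feasible, that $B$ lies in a box $\Omega$ over whose projection every $B(x)$ is nonempty, that $h_1,\dots,h_s$ have the Archimedean property, and that $J$ is continuous. It states that, for small $\epsilon>0$, one has $v_\epsilon^k\to\val(\mathrm P_\epsilon)$, and the computed points accumulate at minimizers of $(\mathrm P_\epsilon)$. The value $f_*$ is reached by a second limit, $\epsilon\to0$.

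The aim of this paper is to remove the assumptions and the limits, and at the same time to make the semidefinite blocks as small as possible. Let $c$ be the vector of all coefficients of $f,g_i,h_j,\varphi$. From $n,m,r,s,d$ alone we construct a program
\begin{equation}\tag{$\mathrm S_c$}
\begin{aligned}
\inf_\xi\quad & \langle \ell,\xi\rangle\\
\text{s.t.}\quad & E(c)\,\xi=b,\qquad
\begin{pmatrix}\xi_i&\xi_j\\ \xi_j&\xi_k\end{pmatrix}\succeq0\quad\text{for }(i,j,k)\in\mathcal T,
\end{aligned}
\end{equation}
of size $((r+s+1)d)^{O(m(n+m))}$. Here $\ell,b,\mathcal T$ are fixed and the matrix $E(c)$ is \emph{affine} in $c$. Thus, as in Lasserre's relaxations, the coefficients are simply substituted into a program written down in advance. Blocks of order two are second-order cone constraints. We prove the following statements.
\begin{itemize}
\item[(i)] For every real $c$, the optimal value of $(\mathrm S_c)$ is $f_*$. This includes infeasible problems, unbounded problems, and problems whose infimum is not attained.
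\item[(ii)] If (MPEC) has a global minimizer, then $n+m$ designated coordinates of any optimal solution of $(\mathrm S_c)$ form one.
\item[(iii)] Blocks of order one, that is, linear programs, suffice to decide whether $f_*\ge t$, but they cannot achieve (i).
\end{itemize}
The same holds for every $(\mathrm P_\epsilon)$, and for constraints with any fixed number of quantifier alternations.

Other SDP methods for bilevel and generalized semi-infinite programs are given in \cite{HN,HNZ,NWY,NWYZ}. They are iterative and their convergence theorems are conditional; for instance, \cite[Theorem~3.5]{HN} again requires continuity of the value function. Without equilibrium constraints, Nie \cite{Nie} obtained an exact SDP when the constraints are nonsingular and the minimum is attained, and singular cases are studied in \cite{MM}. These relaxations have large blocks. The linear and second-order cone hierarchies of \cite{AH} converge asymptotically. To our knowledge, (i) is new even for ordinary polynomial optimization. It is essential that $f$ enters the constraints of $(\mathrm S_c)$. If it entered only the objective, exactness would require a semidefinite description of a moment cone. Such descriptions do not exist in general \cite{Sch}, and blocks of order two already fail for univariate quartics \cite{Ave,Faw}.

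Problem (MPEC) can also be solved exactly by symbolic quantifier elimination \cite{BPR,Ren}, whose operation count has the same form as our size bound. We do not claim a faster algorithm, and $(\mathrm S_c)$ is too large and too degenerate for numerical use. Our result concerns what one convex program with affine data can do. We borrow the critical point method from \cite{BPR,Ren}. We also use the known simulation of Boolean circuits by linear inequalities (see \cite{DLR}); arithmetic circuits were simulated by semidefinite constraints in \cite{TV}. The main new step is Proposition~\ref{roots}, which produces all real roots of an arbitrary real polynomial, exactly, from polynomially many blocks of order two.

Section~\ref{pre} sets up a calculus of conic systems. Section~\ref{main} contains the construction, the main theorem and examples. Section~\ref{con} concludes.

\section{Preliminaries}\label{pre}

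For $a\in\R$, put $a^\dagger=1/a$ if $a\ne0$, and $0^\dagger=0$. We set $\inf\emptyset=+\infty$. A vector $\sigma\in\{-1,0,1\}^L$ is \emph{realized} by polynomials $g_1,\dots,g_L$ if $\sigma=(\sgn g_i(x))_i$ at some real point $x$. Constants in $O(\cdot)$ are absolute unless stated otherwise. Boolean circuits are always constructible in time polynomial in their size. Recall that a polynomial-time algorithm yields such circuits of polynomial size.

\begin{definition}
A \emph{conic system} with parameter $a\in\R^p$ is a finite set of constraints on real unknowns $\xi_1,\xi_2,\dots$, of two kinds:
\begin{itemize}
\item homogeneous linear equations whose coefficients are affine functions of $a$, defined over $\mathbb Q$;
\item constraints $\left(\begin{smallmatrix}\xi_i&\xi_j\\ \xi_j&\xi_k\end{smallmatrix}\right)\succeq0$.
\end{itemize}
For $i=j=k$ the latter reads $\xi_i\ge0$, and the system is \emph{linear} if only this case occurs. The system \emph{represents} $F\colon\R^p\to\R$ if it has two distinguished unknowns $\mu,\nu$ such that, for every $a$, its solution set projects onto the line
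\[
\{(\mu,\nu)\in\R^2:\nu=F(a)\mu\}.
\]
\end{definition}

It is enough to obtain the half of this line where $\mu\ge0$, since the difference of two copies of the system then gives the whole line.

\begin{definition}
Let $K\ge2$ be a size parameter. A map between Euclidean spaces of dimension $K^{O(1)}$ is \emph{$K$-representable} if each of its coordinate functions is represented by a conic system that can be written down in $K^{O(1)}$ bit operations. It is \emph{linearly $K$-representable} if these systems are linear.
\end{definition}

As usual, this is a property of families of maps. We omit $K$ when it is clear.

\begin{lemma}\label{comp}
A composition of a bounded number of (linearly) $K$-representable maps is (linearly) $K$-representable.
\end{lemma}

\begin{proof}
Consider $F\circ G$. In a system for a coordinate of $F$, replace each product $a_i\xi_j$ by a new unknown $\nu_{ij}$. Add a fresh copy of the system for $G_i$, with $(\mu,\nu)=(\xi_j,\nu_{ij})$. This copy imposes exactly the relation $\nu_{ij}=G_i\,\xi_j$. The size grows polynomially.
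\end{proof}

Thus we may perform $K^{O(1)}$ operations side by side, but only a bounded number one after another. Every construction below obeys this rule.

\begin{lemma}\label{basic}
The following are linearly $K$-representable:
\begin{itemize}
\item[(i)] the product of $K$ matrices of order at most $K$, and the characteristic polynomial and adjugate of one such matrix;
\item[(ii)] $\sgn a$, $|a|$ and $a^\dagger$;
\item[(iii)] the output of a Boolean circuit of size $K^{O(1)}$ applied to the signs of $a_1,\dots,a_K$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The $(i,j)$ entry of $A_1\cdots A_K$ is represented by the equations
\[
\xi^K=\mu\mathbf e_j,\qquad \xi^{l-1}=A_l\xi^l\quad(1\le l\le K),\qquad \nu=\xi^0_i
\]
in vector unknowns $\xi^l$. Sums, products and linear combinations are special cases. By \cite{Ber}, the coefficient vector of the characteristic polynomial is a product of at most $K$ Toeplitz matrices. Up to sign, their entries are $0$, $1$, or entries of products of at most $K$ submatrices of the given matrix. Determinants and adjugates follow.

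(ii) Consider nonnegative unknowns satisfying
\[
\mu=\mu_++\mu_-+\mu_0,\qquad \mu_+=a\xi_+,\qquad \mu_-=-a\xi_-,\qquad a\mu_0=0.
\]
This system is solvable for each $\mu\ge0$. It forces $\mu_+=\mu$ if $a>0$, $\mu_-=\mu$ if $a<0$, and $\mu_0=\mu$ if $a=0$. So $\nu=\mu_+-\mu_-$ gives $\sgn a$, and $|a|=a\sgn a$. With $\theta=(\sgn a)^2$, the equation $(a+1-\theta)\nu=\theta\mu$ is equivalent to $\nu=a^\dagger\mu$. Its coefficients are substituted as in Lemma~\ref{comp}.

(iii) Let $\mu\ge0$, and encode false and true by $0$ and $\mu$. The unknowns $\mu_\pm$ above supply the inputs. Negation is $w=\mu-w'$. Conjunction is given by $0\le w\le w'$, $w\le w''$ and $w\ge w'+w''-\mu$.
\end{proof}

We use two consequences freely. First, we can \emph{select} an entry of a list by a rule that a circuit evaluates from signs: take the inner product of the list with the indicator vector of that entry. In particular, we can take minima. Second, we can \emph{interpolate}. Suppose that $F(a,x)$ is (linearly) representable and is a polynomial of degree at most $D$ in $x\in\R^k$, where $(D+1)^k\le K^{O(1)}$. Then its coefficients are (linearly) representable, being rational linear combinations of its values on $\{0,\dots,D\}^k$.

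Next, let $D\ge2$ and let $p_1,\dots,p_k\in\R[x_1,\dots,x_k]$ have degree less than $D$. Consider the equations
\begin{equation}\label{pham}
x_i^D=p_i(x),\qquad i=1,\dots,k.
\end{equation}
Their leading monomials are pairwise coprime, so they form a Gr\"obner basis. Hence the $D^k$ monomials $x^\alpha$ with all $\alpha_i<D$ form a basis of the quotient algebra. Let $M_q$ be the matrix of multiplication by a polynomial $q$ in this basis. We need two classical facts; see \cite[Chapter~4]{BPR}.

\begin{theorem}[Stickelberger, Hermite]\label{SH}
\leavevmode
\begin{itemize}
\item[(i)] We have $\det(tI-M_q)=\prod_w(t-q(w))$, where $w$ runs over the complex solutions of \eqref{pham}, repeated according to multiplicity.
\item[(ii)] The signature of the symmetric matrix $\mathcal H(q)=(\tr M_{qx^{\alpha+\beta}})_{\alpha,\beta}$, indexed by the basis, equals $\sum_w\sgn q(w)$, where $w$ runs over the distinct real solutions.
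\end{itemize}
\end{theorem}

\begin{lemma}\label{mult}
The entries of $M_{x_1},\dots,M_{x_k}$ are polynomials of degree at most $kD$ in the coefficients of the $p_i$, and they are linearly $D^k$-representable.
\end{lemma}

\begin{proof}
The polynomials of degree at most $kD$ form a space of dimension at most $(3(D+1))^k$. Define a linear map $R$ on it as follows. It fixes the basis monomials. In any other monomial it replaces one factor $x_i^D$, with $i$ smallest, by $p_i$. Each replacement lowers the degree, so $R^{kD}$ sends every polynomial in the space to its normal form. Apply Lemma~\ref{basic}(i).
\end{proof}

\section{The main result}\label{main}

We work with the slightly more general problem
\begin{equation}\tag{P}
\begin{aligned}
f_*:=\inf_{z\in\R^N}\quad & f(z)\\
\text{s.t.}\quad & g_i(z)\ge0,\quad i=1,\dots,r,\\
& \varphi(z,v)\ge0\ \text{ for all }v\in\R^m\text{ with }h_1(z,v)\ge0,\dots,h_s(z,v)\ge0.
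\end{aligned}
\end{equation}
All polynomials have degree at most $d$, and $c$ is their coefficient vector. Nothing else is assumed.

To obtain (MPEC), take $z=(x,y)$ and add the $h_j(x,y)$ to the $g_i$. Problem $(\mathrm P_\epsilon)$ of \cite{JLP} is then obtained by adding $\epsilon$ to these $r+s$ polynomials and to $\varphi$, and appending the inequalities of the box $\Omega$. So it is an instance of (P) with $c$ affine in $\epsilon$.

\subsection{Sign conditions via linear constraints}

We need a decision procedure whose tests are all fixed in advance. The next lemma assembles one from known ideas: critical points of a deformed polynomial \cite{BPR,Ren}, sign determination through products \cite{BKR}, and linear hashing over $\F_2$ (compare \cite{Gri,KM}).

\begin{lemma}\label{signs}
Let $a$ be the coefficient vector of $g_1,\dots,g_L\in\R[x_1,\dots,x_k]$, of degree at most $d$, and let $K=(Ld)^k$. There are $K^{O(1)}$ linearly $K$-representable polynomials $P_j\in\mathbb Q[a]$ of degree $K^{O(1)}$, and a Boolean circuit of size $K^{O(1)}$, with the following property. For every $a$, given the signs of the $P_j(a)$, the circuit lists exactly the sign vectors realized by $g_1,\dots,g_L$, possibly with repetitions.
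\end{lemma}

\begin{proof}
We use three auxiliary parameters. ``For large $\tau$'' means that $\tau_1$ is large in terms of $a$, then $\tau_2$ is large in terms of $a,\tau_1$, and then $\tau_3$ is large in terms of $a,\tau_1,\tau_2$. Let $q_1,\dots,q_{L'}$, where $L'=3L+1$, be the polynomials
\[
\tau_1-\|x\|^2,\qquad \tau_1g_i-1,\qquad -\tau_1g_i-1,\qquad 1-\tau_2g_i^2.
\]
Let $Q$ be their product. Then $\deg_xQ^2\le D:=8Ld+4$, and $Q$ is a nonzero polynomial in $x$ for large $\tau$. For $\sigma\in\{-1,0,1\}^L$, put
\[
U_\sigma=\{x:\|x\|^2<\tau_1,\ \ \sigma_i\tau_1g_i(x)>1\text{ if }\sigma_i\ne0,\ \ \tau_2g_i(x)^2<1\text{ if }\sigma_i=0\}.
\]

If $\sigma$ is realized, then $U_\sigma\ne\emptyset$ for large $\tau$. If it is not, then $\sum_{\sigma_i=0}g_i^2$ has no zero on the compact set where $\|x\|^2\le\tau_1$ and $\sigma_i\tau_1g_i\ge1$ for $\sigma_i\ne0$. In that case $U_\sigma=\emptyset$ for large $\tau$.

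The set $U_\sigma$ is open and bounded, and $Q$ vanishes on its boundary. Suppose it is nonempty. For large $\tau_3$, the maximum of $Q^2-\frac1{(D+1)\tau_3}\sum_ix_i^{D+1}$ over its closure is attained where $Q\ne0$, hence inside $U_\sigma$. Therefore, for large $\tau$, the vector $\sigma$ is realized if and only if $U_\sigma$ meets
\[
Z=\{x\in\R^k:\ Q(x)\ne0,\ \ x_i^D=\tau_3\,\partial_i(Q^2)(x)\text{ for all }i\}.
\]
These equations have the form \eqref{pham}, so $|Z|\le D^k$. For $x\in Z$, define $b(x)\in\F_2^{L'}$ by $\sgn q_l(x)=(-1)^{b_l(x)}$. The sets $U_\sigma$ are disjoint when $\tau_2>\tau_1^2$, and $b(x)$ shows which of them, if any, contains $x$. It thus suffices to list $b(Z)$.

For a linear form $T(b)=\sum_{l\in I}b_l$ on $\F_2^{L'}$, Theorem~\ref{SH}(ii) gives
\begin{equation}\label{query}
\Sigma(T):=\sum_{x\in Z}(-1)^{T(b(x))}=\text{signature of }\mathcal H\Big(Q^2\prod_{l\in I}q_l\Big).
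\end{equation}
Take a field $\F$ of characteristic two with $L'D^k<|\F|\le2L'D^k$. For $\theta\in\F$ put $H_\theta(b)=\sum_lb_l\theta^l$. Two distinct vectors have the same image for at most $L'$ values of $\theta$. So each element of $b(Z)$ is separated from all the others by some $H_\theta$.

We use only the $K^{O(1)}$ forms $T=\psi\circ H_\theta$ and $T=\psi\circ H_\theta+b_l$, where $\psi\colon\F\to\F_2$ is linear. For $y\in\F$, averaging $(-1)^{\psi(y)}\Sigma(T)$ over $\psi$ yields, respectively,
\[
n_0=\#\{x\in Z:H_\theta(b(x))=y\},\qquad
n_l=\sum_{x\in Z,\ H_\theta(b(x))=y}(-1)^{b_l(x)}.
\]
Exactly one element of $b(Z)$ is mapped to $y$ if and only if $|n_l|=n_0>0$ for all $l$. The signs of the $n_l$ then determine that element. Running over all $(\theta,y)$ therefore lists $b(Z)$ in polynomial time from the chosen numbers $\Sigma(T)$.

Finally, take the characteristic polynomials of the chosen matrices in \eqref{query}. Expand their coefficients in powers of $\tau_1,\tau_2,\tau_3$, and let the $P_j(a)$ be the resulting coefficients. They have the required number, degree and representability by Lemmas~\ref{comp}--\ref{mult} and interpolation, since $M_q=q(M_{x_1},\dots,M_{x_k})$. For large $\tau$, a polynomial in $\tau$ has the sign of its leading coefficient in the lexicographic order with $\tau_3>\tau_2>\tau_1$. So the signs of the $P_j(a)$ give the signs of the coefficients of each characteristic polynomial. Descartes' rule, which is exact for real-rooted polynomials, then gives the signatures.
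\end{proof}

\subsection{Real roots via blocks of order two}

All nonlinear constraints of our program come from the next lemma. It is a univariate moment relaxation in which only the consecutive principal submatrices of order two are kept.

\begin{lemma}\label{cauchy}
For $a_0>0$ and $a_1,\dots,a_{K-1}\ge0$, let $\lambda(a)$ be the unique positive root of $t^K=\sum_{j<K}a_jt^j$. For other $a\in\R^K$, put $\lambda(a)=1$. Then $\lambda$ is $K$-representable. In particular, so is the $K$th root of a positive number.
\end{lemma}

\begin{proof}
By selection, we may replace any $a$ violating the sign conditions by $(1,0,\dots,0)$. Consider unknowns $\xi_0,\dots,\xi_{K+1}\ge0$ with
\[
\xi_K=\sum_{j<K}a_j\xi_j,\qquad \xi_{K+1}=\sum_{j<K}a_j\xi_{j+1},\qquad
\begin{pmatrix}\xi_{j-1}&\xi_j\\ \xi_j&\xi_{j+1}\end{pmatrix}\succeq0\quad(1\le j\le K).
\]
The sequences $\xi_j=\mu\lambda(a)^j$ with $\mu\ge0$ are solutions. We show that there are no others.

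If $\xi_0=0$, the blocks give $\xi_1=\dots=\xi_K=0$, and then $\xi_{K+1}=0$. If $\xi_0>0$, then $\xi_K\ge a_0\xi_0>0$, and the blocks show that every $\xi_j$ is positive. They also show that the ratios $\rho_j=\xi_{j+1}/\xi_j$ are nondecreasing. Hence
\[
0=\rho_K\xi_K-\xi_{K+1}=\sum_{j<K}a_j\xi_j(\rho_K-\rho_j)\ge a_0\xi_0(\rho_K-\rho_0)\ge0.
\]
All ratios are thus equal, and the first equation shows that they equal $\lambda(a)$. Take $(\mu,\nu)=(\xi_0,\xi_1)$.
\end{proof}

We shall transform an arbitrary equation into one of this type. The following configuration of roots is sufficient.

\begin{lemma}\label{pattern}
Let $\chi$ be a monic real polynomial of degree $\Delta$. Suppose that it has a real root $\lambda\ge2\Delta$, and that its other $\Delta-1$ roots lie in the disc $|t+1|<1$. Then all coefficients of $\chi$ except the leading one are negative.
\end{lemma}

\begin{proof}
Call a polynomial $u=\sum u_jt^j$ with positive coefficients \emph{$\kappa$-bounded} if $u_{j-1}\le\kappa u_j$ for $1\le j\le\deg u$. If $u$ is $\kappa$-bounded and $\tilde u$ is $\tilde\kappa$-bounded, then $u\tilde u$ is $(\kappa+\tilde\kappa)$-bounded. Indeed, a term $u_i\tilde u_l$ of a nonleading coefficient has $i<\deg u$ or $l<\deg\tilde u$. It is therefore at most $\kappa u_{i+1}\tilde u_l$ or $\tilde\kappa u_i\tilde u_{l+1}$.

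Write $\chi=(t-\lambda)u$. The real irreducible factors of $u$ are $t+w$ or $t^2+2(\operatorname{Re}w)t+|w|^2$, with $|w-1|<1$. The former are $2$-bounded. The latter are $4$-bounded, since $0<|w|^2<2\operatorname{Re}w<4$. Thus $u$ is $2(\Delta-1)$-bounded. For $j<\Delta$, the coefficient of $t^j$ in $\chi$ is $u_{j-1}-\lambda u_j<0$, where $u_{-1}=0$.
\end{proof}

The difficulty is that roots may be arbitrarily close, while the size of the program must not depend on their distance. Thom's lemma distinguishes real roots by the signs of the derivatives \cite{CR}. The following quantitative variant distinguishes complex roots with a fixed relative margin. It is in the spirit of leading-term arguments for valued fields (see \cite{Fle}).

\begin{lemma}\label{thom}
Let $\alpha\ne\beta$ be complex roots of a nonzero polynomial $p$. For some $j$ with $1\le j\le\deg p$,
\[
|p^{(j)}(\beta)-p^{(j)}(\alpha)|>\tfrac14|p^{(j)}(\alpha)|.
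\]
\end{lemma}

\begin{proof}
Put $b_i=(\beta-\alpha)^ip^{(i)}(\alpha)$. Since $b_0=0$, there is $j\ge0$ with $|b_{j+1}|=\max_i|b_i|>0$. By Taylor's formula,
\[
|\beta-\alpha|^j\,|p^{(j)}(\beta)-p^{(j)}(\alpha)|
=\Big|\sum_{i\ge1}\frac{b_{j+i}}{i!}\Big|
\ge(3-\mathrm e)|b_{j+1}|>\tfrac14|b_j|.
\]
The left side vanishes for $j=0$, so $j\ge1$.
\end{proof}

\begin{proposition}\label{roots}
There is a $K$-representable map that assigns to each $p\in\R[t]$ of degree at most $K$ a list of $K^{O(1)}$ real numbers. If $p\ne0$, the list contains every real root of $p$.
\end{proposition}

\begin{proof}
The list may have spurious entries. We can therefore run through polynomially many choices side by side, provided that one of them is right. All divisions are performed with $\dagger$.

A real root of $p\ne0$ is a simple root of $p$ or of one of its derivatives. We run through all these polynomials and all their possible degrees, dividing by the presumed leading coefficient. So it suffices to treat a monic $p$ of degree $\Delta\le K$ and to produce a given simple real root $\alpha$. Let $C$ be the companion matrix of $p$.

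\smallskip
\emph{Step 1: magnitudes of the derivatives.} For $1\le j\le\Delta$, let $\sum_i\chi_{ji}t^i$ be the characteristic polynomial of $p^{(j)}(C)$. Its roots are the numbers $p^{(j)}(\beta)$ with $p(\beta)=0$. At a nonzero root $w$, the two largest terms $|\chi_{ji}w^i|$ are nonzero and differ by a factor at most $\Delta$. If their indices are $i<i'$, then
\[
\frac1\Delta\le\frac{|w|}{\varrho_{jii'}}\le\Delta,\qquad\text{where }\varrho_{jii'}=|\chi_{ji}/\chi_{ji'}|^{1/(i'-i)}.
\]
Put $\varrho_{jii'}=1$ when $\chi_{ji}\chi_{ji'}=0$. Let $\Gamma$ be the list of all numbers $\pm l\varrho_{jii'}/(16\Delta)$ with integers $16\le l\le16\Delta^2$. It is representable by Lemma~\ref{cauchy}. For each nonzero $w=p^{(j)}(\beta)$, some $\gamma\in\Gamma$ satisfies $|\gamma|\le|w|\le\frac{17}{16}|\gamma|$. In particular, $\delta:=\min_{\gamma\in\Gamma}|\gamma|$ satisfies $0<\delta\le|w|$.

\smallskip
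\emph{Step 2: separation by a fixed margin.} Apply Lemma~\ref{signs}, in one variable, to the polynomials
\[
p^{(j)}\qquad\text{and}\qquad \gamma^2-256(p^{(j)}-\gamma)^2\qquad(1\le j\le\Delta,\ \gamma\in\Gamma).
\]
Running through the listed sign vectors, we may assume that we have the one realized at $\alpha$. It tells us whether $p^{(j)}(\alpha)=0$. If so, put $u_j=p^{(j)}/\delta$. If not, it lets us select $\gamma\in\Gamma$ with $|p^{(j)}(\alpha)-\gamma|\le|\gamma|/16$, and we put $u_j=p^{(j)}/\gamma-1$. We claim that
\begin{equation}\label{margin}
\max_j|u_j(\alpha)|\le\tfrac1{16},\qquad \max_j|u_j(\beta)|>\tfrac16\quad\text{for every complex root }\beta\ne\alpha.
\end{equation}
The first inequality is clear. For the second, take $j$ from Lemma~\ref{thom}. If $p^{(j)}(\alpha)=0$, then $p^{(j)}(\beta)\ne0$, so $|u_j(\beta)|\ge1$. Otherwise $|u_j(\beta)|>\frac14\cdot\frac{15}{16}-\frac1{16}=\frac{11}{64}>\frac16$.

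\smallskip
\emph{Step 3: amplification.} Put $\theta=1+1/(16\Delta^2)$ and $\kappa=128\Delta^3$, so that $\theta^\kappa\ge8\Delta$. Consider the intervals $(\rho/\theta,\rho\theta)$, where $\rho=\theta^{2i}/8$ and $0\le i\le\Delta^2$. They are disjoint and lie in $(\frac1{16},\frac16)$. There are at most $\Delta^2$ numbers $|u_j(\beta)|$ with $p(\beta)=0$, so one interval contains none of them. Running through all $i$, we may assume that we have this $\rho$. Define
\[
\pi(t)=\prod_{j=1}^\Delta\Big(1+\big(u_j(t)/\rho\big)^\kappa\Big).
\]
At a root of $p$, each $|u_j/\rho|^\kappa$ is either at most $1/(8\Delta)$ or at least $8\Delta$. By \eqref{margin}, only the first case occurs at $\alpha$, and the second occurs at least once at every other root $\beta$. As $\kappa$ is even,
\[
1\le\pi(\alpha)\le\Big(1+\frac1{8\Delta}\Big)^\Delta<\frac43,\qquad
|\pi(\beta)|\ge(8\Delta-1)\Big(1-\frac1{8\Delta}\Big)^\Delta>4\Delta.
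\]

\smallskip
\emph{Step 4: the root.} The real matrix $G=4\Delta\,\pi(C)^{-1}-I$ has the eigenvalue $\lambda=4\Delta/\pi(\alpha)-1\ge2\Delta$. Since $\alpha$ is simple, its other $\Delta-1$ eigenvalues lie in $|t+1|<1$. By Lemma~\ref{pattern}, applying Lemma~\ref{cauchy} to the characteristic polynomial of $G$ gives $\lambda$ exactly.

Triangularize $C$ over $\mathbb C$. Then $G$ and $\adj(\lambda I-G)$ are triangular as well. The latter has exactly one nonzero diagonal entry, in the position of $\alpha$. Hence
\[
\alpha=\frac{\tr\big(C\adj(\lambda I-G)\big)}{\tr\adj(\lambda I-G)}.
\]
Each step consists of a bounded number of representable maps, so Lemma~\ref{comp} completes the proof.
\end{proof}

We call the output of Proposition~\ref{roots} the \emph{root list} of $p$.

\subsection{Solving Problem (P) via one second-order cone program}

We first treat feasible sets described without quantifiers. The proof of (iii) below follows Renegar's use of the $u$-resultant \cite{Ren}.

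\begin{lemma}\label{free}
Let $f,g_1,\dots,g_L\in\R[x_1,\dots,x_k]$ have degree at most $d$, and let $K=(Ld)^k$. Fix a Boolean circuit $\mathcal C$ of size $K^{O(1)}$, and put
\[
X=\{x\in\R^k:\mathcal C\text{ accepts }(\sgn g_1(x),\dots,\sgn g_L(x))\}.
\]
The following functions of the coefficients are $K$-representable, the first one linearly:
\begin{itemize}
\item[(i)] the indicator of $X=\emptyset$;
\item[(ii)] the indicator of $\inf_Xf=-\infty$, and some function that equals $\inf_Xf$ whenever this is finite;
\item[(iii)] some map whose value lies in $X$ whenever $X\ne\emptyset$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Apply $\mathcal C$ to every sign vector listed by Lemma~\ref{signs}.

(ii) Apply Lemma~\ref{signs} to $g_1,\dots,g_L,f-t$. This gives polynomials $P_j(t)$, with representable coefficients, whose signs decide through a circuit whether $t\in f(X)$. Let $\Lambda$ consist of $0$ and their root lists. Membership in $f(X)$ is constant on each component of $\R\setminus\Lambda$.

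Let $\Lambda'$ consist of all $(\lambda+\lambda')/2$ and $\lambda\pm1$ with $\lambda,\lambda'\in\Lambda$. It contains $\Lambda$ and meets each of these components. Test every entry of $\Lambda'$ for membership in $f(X)$, and compare all pairs of entries. The infimum is $-\infty$ exactly when $\min\Lambda-1\in f(X)$. If it is finite, it is the largest $\lambda\in\Lambda$ such that no smaller entry of $\Lambda'$ lies in $f(X)$. A circuit selects this entry.

(iii) Suppose that $X\ne\emptyset$. By Lemma~\ref{signs}, select a realized sign vector $\sigma$ accepted by $\mathcal C$. In the variables $w=(x_0,x)\in\R^{k+1}$, put
\[
W(w)=\sum_{\sigma_i=0}g_i(x)^2+\Big(1-x_0\prod_{\sigma_i\ne0}g_i(x)\Big)^2.
\]
Its coefficients are representable, by selection and interpolation. The signs of the $g_i$ are locally constant on the real zero set $V$ of $W$. Let $V_\sigma$ be the part of $V$ where they equal $\sigma$. It is nonempty and projects into $X$. Both $V_\sigma$ and $V\setminus V_\sigma$ are closed, so $V_\sigma$ has a closed neighbourhood $\mathcal N$ in $\R^{k+1}$ with $\mathcal N\cap V=V_\sigma$.

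Put $D=2Ld+3$ and $\Delta=D^{k+1}$. For $\tau>0$, let $w(\tau)$ minimize the coercive function $\tau W+\frac1{D+1}\sum_iw_i^{D+1}$ over $\mathcal N$. Comparison with a point of $V_\sigma$ shows that $w(\tau)$ is bounded and that $W(w(\tau))\to0$ as $\tau\to\infty$. Along a sequence, therefore, $w(\tau)\to w^*\in V_\sigma$. Eventually $w(\tau)$ is interior to $\mathcal N$, so it solves
\[
w_i^D=-\tau\,\partial_iW(w),\qquad i=0,\dots,k.
\]
This system has the form \eqref{pham}. With its multiplication matrices, define the polynomial
\[
\chi(\tau,t,y)=\det\Big(tI-\sum_{i=0}^ky_iM_{w_i}\Big),
\]
and let $U(t,y)\ne0$ be its leading coefficient in $\tau$.

By Theorem~\ref{SH}(i), $\chi(\tau,\cdot,\cdot)$ is a product of $\Delta$ complex linear forms, one of which is $t-\langle y,w(\tau)\rangle$. Normalize the factors to have norm one and pass to a convergent subsequence. It follows that
\[
U=(t-\langle y,w^*\rangle)^\kappa\,U_1,\qquad 1\le\kappa\le\Delta,
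\]
where $U_1$ is a nonzero constant times a product of linear forms, none of which vanishes identically on the hyperplane $t=\langle y,w^*\rangle$. On this hyperplane, each of them vanishes at $y=(1,j,\dots,j^k)$ for at most $k$ values of $j$. So for some $j\in\{0,\dots,k\Delta\}$, this vector $y$ and the number $\alpha=\langle y,w^*\rangle$ satisfy $U_1(\alpha,y)\ne0$. Then $\alpha$ is a real root of the nonzero polynomial $U(\cdot,y)$, and
\begin{equation}\label{point}
w_i^*=-\frac{\partial_{y_i}\partial_t^{\kappa-1}U(\alpha,y)}{\partial_t^\kappa U(\alpha,y)},\qquad i=0,\dots,k.
\end{equation}

For fixed $i$ and $j$, the polynomials in \eqref{point} are obtained from $\chi$ by interpolation in only three variables, $\tau,t,y_i$. Run through all coefficients of $\chi$ in $\tau$ in the role of $U$, all $j$ and $\kappa$, and all $\alpha$ in the root list of $U(\cdot,y)$. Formula \eqref{point} gives a representable list of $K^{O(1)}$ points containing $w^*$. Drop the coordinate $x_0$, and select the first point that lies in $X$.
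\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm}
Let $N,m\ge1$, $r,s\ge0$ and $d\ge2$, and put
\[
K=(r+1)^N\big((s+1)d\big)^{mN}.
\]
From these integers one can construct, in $K^{O(1)}$ bit operations, a program of the form $(\mathrm S_c)$ with designated unknowns $z_1,\dots,z_N,\eta$, such that the following hold for every real coefficient vector $c$ of Problem {\rm(P)}.
\begin{itemize}
\item[(i)] The optimal value of $(\mathrm S_c)$ equals $f_*\in[-\infty,+\infty]$. If it is finite, it is attained in $(\mathrm S_c)$.
\item[(ii)] At every optimal solution of $(\mathrm S_c)$, we have $\eta=1$ if {\rm(P)} has a global minimizer, and $\eta=0$ otherwise. In the first case, $(z_1,\dots,z_N)$ is a global minimizer of {\rm(P)}.
\end{itemize}
Within the same bound one can construct a system of linear equations and inequalities, with data affine in $(c,t)$, that is solvable if and only if $f_*\ge t$.
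\end{theorem}

\begin{proof}
Put $K_1=((s+1)d)^m$. Apply Lemma~\ref{signs} to $h_1(z,\cdot),\dots,h_s(z,\cdot),\varphi(z,\cdot)$, regarded as polynomials in $v$. We obtain $K_1^{O(1)}$ polynomials $P_j(z)$ of degree $K_1^{O(1)}$. By interpolation on $K_1^{O(N)}$ points, their coefficients are linearly $K$-representable functions of $c$.

The equilibrium constraint holds at $z$ exactly when no realized sign vector has all $h_j\ge0$ and $\varphi<0$. Hence a circuit of size $((r+1)K_1)^{O(1)}$ decides, from the signs of the $g_i(z)$ and $P_j(z)$, whether $z$ lies in the feasible set $X$ of (P). So Lemma~\ref{free} applies to $X$, with $k=N$ and size parameter $K^{O(1)}$.

Parts (i) and (ii) of that lemma show that the indicators $\delta_\pm(c)$ of $f_*=\pm\infty$ are $K$-representable. They also give a $K$-representable function $F(c)$ that equals $f_*$ when $f_*$ is finite. Next apply parts (i) and (iii) to
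\[
X_*=X\cap\{z:f(z)-F(c)=0\}.
\]
By Lemma~\ref{comp}, we get the $K$-representable indicator $\delta_*(c)$ of $X_*\ne\emptyset$, and a $K$-representable map $\zeta(c)$ with $\zeta(c)\in X_*$ whenever $X_*\ne\emptyset$.

Now consider the program
\[
\begin{aligned}
\inf\quad & t_0-t_1\\
\text{s.t.}\quad & \mu=1,\quad t_0=F(c)\mu,\quad 0=\delta_+(c)\mu,\quad t_1=\delta_-(c)t_2,\\
& \eta=\delta_*(c)\mu,\quad z_i=\zeta_i(c)\mu\quad(1\le i\le N),
\end{aligned}
\]
in which $t_2$ is free. Replace each equation involving $c$ by the conic system that represents it. The result has the form $(\mathrm S_c)$. If $f_*=+\infty$, it is infeasible. If $f_*=-\infty$, it is feasible and $t_1$ is arbitrary, so its value is $-\infty$. Otherwise it is feasible, and every feasible point has $t_0-t_1=f_*$, $\eta=\delta_*(c)$ and $z=\zeta(c)$. This proves (i) and (ii).

Finally, $f_*\ge t$ means that $X\cap\{f-t<0\}=\emptyset$. By Lemma~\ref{free}(i), the indicator of this event is linearly $K$-representable in $(c,t)$. Set $\mu=\nu=1$ in its system.
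\end{proof}

The proof is not limited to one quantifier.

\begin{theorem}\label{alt}
Fix $\omega\ge0$. All conclusions of Theorem~\ref{thm} hold for the minimization of $f(z)$ subject to
\[
\mathsf Q_1v^1\in\R^{m_1}\ \cdots\ \mathsf Q_\omega v^\omega\in\R^{m_\omega}:\quad
\mathcal C\text{ accepts }\big(\sgn g_i(z,v^1,\dots,v^\omega)\big)_{i\le L}.
\]
Here $\mathsf Q_j\in\{\forall,\exists\}$, all degrees are at most $d$, and $\mathcal C$ is a circuit of size $L^{O(1)}$. The size parameter is $K=(Ld)^{Nm_1\cdots m_\omega}$, and the implied constants depend on $\omega$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{signs} in the variables $v^\omega$. Replace $\mathsf Q_\omega$ by the conjunction or disjunction of $\mathcal C$ over the listed sign vectors. This gives a formula of the same kind with one block fewer. Repeat. After $v^j$ has been eliminated, the number of polynomials, their degrees and the circuit size are $(Ld)^{O(m_j\cdots m_\omega)}$. Interpolation in the remaining $N+m_1+\dots+m_{j-1}$ variables thus needs $K^{O(1)}$ points. After $\omega$ rounds, conclude as in Theorem~\ref{thm}.
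\end{proof}

\begin{remark}
The case $\omega=2$ covers the pessimistic version of (MPEC), in which $x$ is chosen against the worst equilibrium $y$. The case $\omega=0$, applied to a graph, shows that a function $\R^p\to\R$ is semi-algebraic if and only if it is the value function of a second-order cone program with real affine data. Indeed, polynomial dependence on the parameter is made affine by Lemmas~\ref{comp} and~\ref{basic}(i), and the converse is the Tarski--Seidenberg theorem. Compare \cite{BLPV}, where semi-algebraic functions are realized as value functions of polynomial bilevel programs.
\end{remark}

\begin{remark}
The block order in Theorem~\ref{thm}(i) is optimal. Let $r\ge1$, $f=z_1$ and $g_1=a-z_1^2$ with $a>0$, and let the other polynomials vanish. Then $f_*=-\sqrt a$. Consider any linear program with data polynomial in $a$. By passing to basic solutions, we see that each of its finite optimal values is given by one of finitely many rational functions of $a$. No rational function agrees with $-\sqrt a$ at infinitely many points.

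As for the size, when $r\ge1$ the value $f_*$ depends on each of the $\binom{N+d}{N}$ coefficients of $f$, so each must occur in the program. This number is at least $d^{N/2}$ if $d\ge N^2$. Hence for fixed $m$ and $d\ge\max\{N^2,r,s\}$, our size bound is optimal up to a constant factor in the exponent.
\end{remark}

Two examples show that the scheme of \cite{JLP} cannot give Theorem~\ref{thm}. In both, $n=m=1$, $\Omega=[-1,1]^2$ and $0<\epsilon<1$.

\begin{example}
Let $A=B=\{1-x^2\ge0,\ 1-y^2\ge0\}$, $f=y$ and $\varphi=y+xv$. Then $J=y-|x|$, and all assumptions of \cite[Theorem~3.1]{JLP} hold. The only minimizer of $(\mathrm P_\epsilon)$ is $(0,-\epsilon)$. A polynomial $J_k\le J$ on $\Omega$ must satisfy $J_k(0,-\epsilon)<-\epsilon$, because no differentiable minorant of $-|x|$ vanishes at $0$. So the compact set $\Omega\cap\{J_k\ge-\epsilon\}$ misses the minimizer, and $v_\epsilon^k>\val(\mathrm P_\epsilon)$ for every $k$.
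\end{example}

\begin{example}\label{jump}
Let $A=\{-x^2\ge0\}$, $B=\{1-x^2\ge0,\ 1-y^2\ge0,\ \pm xy\ge0\}$, $f=-y$ and $\varphi=v-y$. Then $B(0)=[-1,1]$, and $B(x)=\{0\}$ for $0<|x|\le1$. All assumptions of \cite[Theorem~3.1]{JLP} hold except the continuity of $J$. The only feasible point is $(0,-1)$, so $f_*=1$. However, $(\sqrt\epsilon,0)$ is feasible for $(\mathrm P_\epsilon)$, so $\val(\mathrm P_\epsilon)\le0$. The perturbed values therefore do not tend to $f_*$. The program of Theorem~\ref{thm} returns the value $1$ and the point $(0,-1)$.
\end{example}

\section{Conclusions}\label{con}

Every polynomial MPEC is solved exactly by one second-order cone program with data affine in its coefficients. No compactness, Archimedean property, continuity or constraint qualification is needed, and linear programs cannot do the same. Example~\ref{jump} shows that $f_*$ is discontinuous in the coefficients, so no program that is exact for all instances can be stable under perturbation of its data. We do not know whether an exact and well-conditioned program exists for classes with a Lipschitz optimal value, such as minimax problems over a fixed box. We also do not know whether the factor $m$ in the exponent of the size is necessary.

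\end{document}
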